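# Identifying Cause and Effect from Non-Integrable Causal Velocities

Claude

*Autonomous unpublished manuscript*

## Abstract

A bijective structural causal model (SCM) can be specified by its causal velocity, the right-hand side of a differential equation in which the cause acts as time. We determine exactly when an analytic, explicit velocity can be reversed by another explicit velocity. Explicit functions are built from arithmetic, calculus in one variable at a time, and arbitrary smooth univariate functions. They include smooth neural networks of every size and the velocities of all smooth bivariate additive, post-nonlinear and location-scale models. Reversal is possible if and only if the differential equation is of Riccati type. Otherwise the direction is identifiable, among explicit models, for *every* positive continuous cause and noise density. For networks with an analytic, Lipschitz, non-affine activation, this holds for almost all weights exactly when the first hidden layer has at least two units. For unconfounded models with explicit velocities, the same condition at each non-root node identifies the whole graph. Finally, against a compact family of explicit competitors, we obtain a positive goodness-of-fit margin and a score-free test with exponentially small error. Both are uniform over densities with given upper and lower bounds on one rectangle.

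## 1. Introduction

A joint distribution can be factorized in either order, so functional causal discovery must restrict the mechanisms. The classical restrictions are additive noise models (ANM; Hoyer et al., 2008), post-nonlinear models (PNL; Zhang & Hyvärinen, 2009) and location-scale noise models (LSNM; Immer et al., 2023; Strobl & Lasko, 2023). For each class, one derives a differential equation that a reversible distribution must satisfy. These equations become harder to interpret as the class grows.

Xi et al. (2025) parametrize the mechanism by its *causal velocity* $v$, so that counterfactual curves solve $dy/dx=v(y,x)$. The velocity can be a neural network, and it can be fitted without a model for the noise. They leave a general analysis of identifiability open. Since their method leaves the distributions free, the guarantee it needs is a condition on $v$ alone that excludes a backward model whatever the cause and noise densities are.

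We give such a condition. The conditional density of the effect is an integrating factor for $dy/dx=v$. A backward velocity supplies enough information to compute that density, and so to solve the equation. A reversible mechanism must therefore have an integrable differential equation. The classical models are all integrable, which is why this obstruction does not appear in their analysis. Almost all neural velocities are not.

**Contributions.** We work with smooth bijective SCMs whose noises are independent and have positive continuous densities. Competing models may have any explicit velocity (Definition 3.1).

1. An analytic, explicit velocity is reversible for some cause and noise densities if and only if it is of Riccati type (Theorem 4.1).
2. For analytic, Lipschitz, non-affine activations, almost no network with two or more first-layer units is of Riccati type (Theorem 4.2). The exceptional weights do not depend on the densities or on the competitor.
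3. In any number of variables, if all velocities are explicit, a node with analytic velocities not of Riccati type has identifiable parents and counterfactuals (Theorem 4.3).
4. For an analytic velocity not of Riccati type and a compact family of competitors, the two directions are uniformly separated, given density bounds on one rectangle (Theorem 5.1).

**Outline.** Section 2 fixes notation, and Section 3 defines explicit functions and Riccati type. Sections 4 and 5 state the results, and Section 6 discusses related work. All proofs are in the appendices.

## 2. Background

### 2.1 Structural Causal Models

Smooth means $C^\infty$, and analytic means real analytic. Throughout, an SCM on $\mathbb R^d$, $d\ge2$, is an acyclic system
$$X_j=f_j(X_{\mathrm{pa}(j)},\epsilon_j),\qquad j=1,\dots,d.$$
Each $f_j$ is smooth and is an increasing diffeomorphism of $\mathbb R$ in its last argument. The $\epsilon_j$ are independent, with positive continuous densities $e^{\lambda_j}$.

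Solving for the noise gives $\epsilon_j=U_j(X)$. The map $(U_1,\dots,U_d)$ is a triangular diffeomorphism of $\mathbb R^d$, and
$$\log p=\sum_j\big[\lambda_j(U_j)+\log\partial_jU_j\big].\tag{1}$$
The *velocities* of node $j$ are $v_{ji}=-\partial_iU_j/\partial_jU_j$ for $i\ne j$. They determine the level sets of $U_j$, and hence the counterfactuals of the node. We take the graph to be minimal, so $i\to j$ is an edge exactly when $v_{ji}\not\equiv0$.

### 2.2 Velocities and Scores

For two variables, write $U,v$ for the noise map and velocity of a forward model $X\to Y$. Write $V,w$ for those of a backward model $Y\to X$. Then
$$U_x+vU_y=0,\qquad V_y+wV_x=0.$$
Call $v$ *complete* if the flow $\varphi_{x,x'}$ of $dy/dx=v$ exists for all $x,x'$. A smooth complete $v$ defines the mechanism $Y=\varphi_{0,X}(\epsilon)$.

Let $\pi=\log p$, and let $a(x)$ and $b(y)$ be the marginal scores. For differentiable densities, the continuity equations of Xi et al. (2025) in the two directions are
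$$\pi_x+v\pi_y+v_y=a(x),\qquad \pi_y+w\pi_x+w_x=b(y).\tag{2}$$
Their method compares the minima of
$$\mathbf L_P(v)=\mathbb E_P(\pi_x+v\pi_y+v_y-a)^2,\qquad \tilde{\mathbf L}_P(w)=\mathbb E_P(\pi_y+w\pi_x+w_x-b)^2 .$$

## 3. Integrability of SCM Flows

### 3.1 Explicit Functions

Every sufficiently regular distribution has a smooth backward velocity, so competitors must be restricted. We use a broad class.

**Definition 3.1.** The *explicit germs* at $o\in\mathbb R^d$ form the smallest set of smooth germs that contains the coordinates and obeys three rules.

- **(E1)** Sums, products and partial derivatives of explicit germs are explicit.
- **(E2)** If $z$ is explicit and $\psi$ is any smooth function of one variable defined near $z(o)$, then $\psi(z)$ is explicit.
- **(E3)** A smooth germ $h$ is explicit if, for every $i$ with at most one exception, it solves an equation $\partial_i^nh=A/B$. Here $n\ge1$, and $A,B$ are polynomials in $h,\dots,\partial_i^{n-1}h$ with explicit coefficients, with $B\neq0$ at $o$. The equation may depend on $i$.

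A smooth function is *explicit* if its germs are explicit on a dense open subset of its domain.

Rules (E1) and (E2) give constants, quotients and all finite networks with smooth activations, even if each unit has its own learned activation. In two variables they also give every finite sum $\sum_ka_k(x)b_k(y)$ of smooth functions, and so every smooth ANM, PNL and LSNM velocity. In two variables, (E3) adds integration in $x$ or in $y$ with arbitrary smooth initial data.

### 3.2 Velocities of Riccati Type

**Definition 3.2.** An analytic velocity $v$ on $\mathbb R^2$ is of *Riccati type* if
$$q_x+vq_y+2v_yq+v_{yyy}=0\tag{3}$$
has a solution $q$ that is a rational function of $x$, $y$, $v$ and finitely many partial derivatives of $v$.

For a node $j$ with analytic velocities on $\mathbb R^d$, we ask for a single $q$ that solves (3) with $(x,y,v)=(x_i,x_j,v_{ji})$ for all $i\neq j$. It must be rational in the coordinates, the $v_{ji}$ and their derivatives.

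The name comes from the case $q=0$, in which $dy/dx=v$ is a Riccati equation. In foliation theory, $q$ is called a transverse projective structure (Scárdua, 1997; Cerveau et al., 2007).

**Table 1.** Examples of analytic velocities. An integrating factor $\rho$ gives the solution $q=\eta_y-\eta^2/2$, where $\eta=\rho_y/\rho$.

| Model | Velocity | Solution of (3) |
|---|---|---|
| ANM, LSNM, quadratic basis | $c_0(x)+c_1(x)y+c_2(x)y^2$ | $q=0$ |
| Periodic | $c_0(x)+c_1(x)\sin y+c_2(x)\cos y$ | $q=1/2$ |
| PNL | $c(x)g(y)\not\equiv0$ | from $\rho=1/g$ |
| Ridge | non-constant $g(\alpha x+\beta y)$ | from $\rho=1/(\alpha+\beta v)$ |
| Rational, with $e=\exp(1)$ | $(x+y^3)/(1+ey^2)$ | none (Appendix C.2) |

## 4. Identifiability

### 4.1 A Dichotomy

**Theorem 4.1.** *Let $v$ be analytic and complete. Let $P$ be generated by an SCM $X\to Y$ with velocity $v$.*

*(i) Suppose $v$ is not of Riccati type. Then, whatever the positive continuous cause and noise densities, $P$ has no backward model with an explicit velocity.*

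*(ii) Suppose $v$ is explicit and of Riccati type. If the cause and noise densities are smooth, then every backward model of $P$ has an explicit velocity. Moreover, for each smooth positive noise density there is a smooth positive cause density for which a backward model exists.*

The idea behind (i) is visible in (2). Where $vw\neq1$, solving that linear system gives
$$\pi_y=\frac{b(y)-w_x-w\,(a(x)-v_y)}{1-vw}.$$
The unknown marginals enter only as univariate functions. So if $v$ and $w$ are explicit, then $q=\pi_{yy}-\pi_y^2/2$ is an explicit solution of (3). The proof shows that the operations of Definition 3.1 cannot produce a solution of (3) unless one was already present in the field generated by $v$.

The obstruction is local. Proposition B.3 shows that the backward continuity equation fails on every open set where $w$ is smooth and explicit. This also covers piecewise smooth competitors such as ReLU networks.

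Part (ii) is consistent with the classical results, which compare an ANM only with other ANMs, for example. It shows that their identifiability depends on keeping the competing class small.

### 4.2 Neural Velocities

Fix a fully connected architecture with inputs $(x,y)$, at least one hidden layer, and an affine output. Let $\theta\in\mathbb R^m$ collect its weights and biases. Let the activation $\sigma$ be analytic on $\mathbb R$, Lipschitz and not affine. Examples are tanh, the logistic function, softplus, GELU, SiLU and sine. Each network $v_\theta$ is then analytic, explicit and complete.

**Theorem 4.2.** *If the first hidden layer has at least two units, there is a set $N\subset\mathbb R^m$ such that $v_\theta$ is not of Riccati type for any $\theta\notin N$. The set $N$ is a countable union of zero sets of nonzero analytic functions, so it is Lebesgue null and meagre. If the first hidden layer has one unit, every $v_\theta$ is of Riccati type.*

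The order of the quantifiers matters. Draw the weights once from any density. Almost surely, an adversary who sees them cannot produce a reversal, even when free to choose the cause density, the noise density and a smooth backward network of any size.

### 4.3 Multivariate Models

**Theorem 4.3.** *Let two SCMs on $\mathbb R^d$, all of whose velocities are explicit, generate the same distribution. Suppose that node $j$ of the first model has analytic velocities and is not of Riccati type. Then node $j$ has the same velocities, and hence the same parents, in both models. If this holds for every non-root node of the first model, then the two graphs and all velocities coincide.*

No faithfulness condition is needed. The next statement gives a neural class to which the theorem applies.

**Corollary 4.4.** *Let every non-root node of an SCM have the form*
$$X_j=\varphi^{(j)}_{0,\;g_j(X_{\mathrm{pa}(j)})}(\epsilon_j).$$
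*Here $g_j$ is analytic, explicit and non-constant. The flow $\varphi^{(j)}$ is generated by a network as in Theorem 4.2, with at least two first-layer units and weights outside $N$. Then, for all positive continuous noise densities, the graph and the velocities are identifiable among SCMs with explicit velocities.*

## 5. Consequences for Causal Discovery

Theorem 4.1(i) has no exceptional densities. This allows guarantees that are uniform over the densities, with no bound on their derivatives.

Fix a closed rectangle $B\subset\mathbb R^2$ with non-empty interior, and fix $c\in(0,1)$. Let $\mathcal W$ be a family of smooth explicit functions whose restrictions to $B$ form a compact subset of $C^1(B)$. An example is a smooth network architecture with weights in a closed ball.

**Theorem 5.1.** *Let $v$ be analytic and not of Riccati type. There are constants $\delta,\gamma,C>0$, depending only on $(v,\mathcal W,B,c)$, with the following properties. Write $\mathcal V$ for the set of smooth $u$ with $\|u-v\|_{C^1(B)}\le\delta$.*

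*(i) If $P$ has positive $C^1$ joint and marginal densities, and $p\ge c$ on $B$, then*
$$\mathbf L_P(u)+\tilde{\mathbf L}_P(w)\ge\delta\qquad\text{for all }u\in\mathcal V,\ w\in\mathcal W.$$

*(ii) Consider the distributions with $c\le p\le1/c$ on $B$. Let $\mathcal P_\to$ contain those with a forward model whose velocity is in $\mathcal V$. Let $\mathcal P_\leftarrow$ contain those with a backward model whose velocity is in $\mathcal W$. There is a test of $\mathcal P_\to$ against $\mathcal P_\leftarrow$, based on a fixed finite list of sample averages, whose worst-case error from $n$ independent observations is at most $Ce^{-\gamma n}$.*

In the setting of (i), suppose the true velocity lies in $\mathcal V$ and in the fitted forward class. Then the rule of Xi et al. (2025) is correct whenever both minimal losses are estimated with error below $\delta/2$.

Since $\mathcal V$ is a neighbourhood of $v$, the guarantees survive sufficiently fine rounding of the weights. For fixed $(\mathcal W,B,c)$ and at least two first-layer units, they hold on an open set of weights of full measure. The proof uses compactness and gives no numerical values for the constants.

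## 6. Related Work

**Restricted mechanisms.** Hoyer et al. (2008) confine the reversible cause densities of an ANM to a three-dimensional family, and Peters et al. (2014) extend this to graphs. Zhang & Hyvärinen (2009) list the exceptional PNL models. Under their regularity conditions, a non-invertible inner function already excludes a PNL reversal. Immer et al. (2023), Strobl & Lasko (2023) and Xi et al. (2025) derive differential equations that reversible models must satisfy.

The closest result for velocities is by Chen et al. (2025), who identify the velocity with the quantile partial effect. Suppose the backward velocity lies in the span of $k$ given basis functions. Under regularity conditions, they bound the dimension of the exceptional cause densities by $k+2$. For velocities not of Riccati type, Theorem 4.1 makes that exceptional set empty, for every $k$ and every smooth basis at once.

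**Flexible mechanisms.** Other results for very general mechanisms use further information. Montagna & Locatello (2026) use auxiliary environments. Manring & Huang (2026) identify analytic mixing maps when the source densities have kinks. Our results use one distribution and allow Gaussian noise.

**Differential Galois theory.** Singer (1992) characterized the planar polynomial systems with Liouvillian first integrals. Casale (2006) related transverse projective structures to first integrals and to Malgrange's Galois groupoid. Lei (2007) gave a related classification by the orders $0,1,2,3,\infty$. Lemma A.2 is a version of this known principle, which goes back to Lie. We prove it for the fields needed here.

Appendix C follows the idea that non-integrability passes from a special member of a family to its general member (Casale & Davy, 2020). We claim no novelty for the non-integrability of the Abel equation used there. The use of differential transcendence to exclude superpositions of univariate functions goes back to Hilbert and Ostrowski. Lemma B.1 is the standard smoothing argument for functional equations (Járai, 2005). What is new is the link between integrability and causal reversal, and the theorems of Sections 4 and 5.

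## Appendix A. Differential Algebra

Fix a node $j$ with analytic velocities $v_i=v_{ji}$. Write $y=x_j$, use primes for $\partial_y$, and put $D_i=\partial_i+v_i\partial_y$. Equations containing $i$ are required for all $i\neq j$. The system in Definition 3.2 is
$$D_iq+2v_i'q+v_i'''=0.\tag{4}$$

Fix $o\in\mathbb R^d$. Let $\Omega$ be the fraction field of the real formal power series at $o$. Its field of constants is $\mathbb R$. Taking Taylor series maps smooth germs into $\Omega$, and respects sums, products and derivatives. We say that a germ *lies in* a subfield of $\Omega$ if its Taylor series does.

In this appendix, $K$ denotes a subfield of $\Omega$ that is closed under all partial derivatives and contains $\mathbb R$, the coordinates and the $v_i$. Call $K$ *integrating* if it contains a solution of (4). An analytic function on $\mathbb R^d$ vanishes identically exactly when its Taylor series at $o$ does. So, for every $o$, the smallest $K$ is integrating if and only if the node is of Riccati type.

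### A.1 Differential Transcendence

**Lemma A.1.** *The field $K$ is integrating if it contains any of the following:*

- *(a) a non-constant $h$ with $D_ih=0$;*
- *(b) a nonzero $\rho$ with $D_i\rho+v_i'\rho=0$;*
- *(c) an $\eta$ with $D_i\eta+v_i'\eta+v_i''=0$.*

*Proof.* We use $(D_if)'=D_if'+v_i'f'$. In case (a), $h'\neq0$, since otherwise all derivatives of $h$ would vanish. Then $\rho=h'$ satisfies (b). In case (b), $\eta=\rho'/\rho$ satisfies (c). In case (c), $q=\eta'-\eta^2/2$ satisfies (4). ∎

**Lemma A.2.** *If $K$ is not integrating and $q\in\Omega$ solves (4), then $q,q',q'',\dots$ are algebraically independent over $K$.*

*Proof.* Grade $K[Q_0,Q_1,\dots]$ by giving $Q_k$ weight $k+2$. Put $Q(t)=\sum_kQ_kt^k/k!$. For a real polynomial $f(t)$, define a $K$-linear derivation $\ell_f$ by comparing coefficients of $t$ in
$$\ell_fQ=f\dot Q+2\dot fQ+\dddot f.$$
Direct expansion gives $[\ell_f,\ell_g]=\ell_{g\dot f-f\dot g}$. Write $\ell_m$ for $\ell_f$ with $f=t^{m+1}$. Then:

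- $\ell_m$ lowers weight by $m$, and $\ell_0$ multiplies a homogeneous polynomial by its weight;
- $[\ell_m,\ell_1]=(m-1)\ell_{m+1}$;
- $\ell_{n+2}Q_n=(n+3)!$, and $\ell_{n+2}Q_k=0$ for $k<n$.

Write $F[q]$ for the value of a polynomial $F$ at $Q_k=q^{(k)}$. Differentiating (4) $k$ times in $y$ gives
$$D_iq^{(k)}=-\sum_{m\ge0}\frac{v_i^{(m+1)}}{(m+1)!}\,(\ell_mQ_k)[q].\tag{5}$$
Hence $D_i(F[q])=(\mathcal D_iF)[q]$, where
$$\mathcal D_iF=F^{D_i}-\sum_{m\ge0}\frac{v_i^{(m+1)}}{(m+1)!}\,\ell_mF,$$
and $F^{D_i}$ is obtained by applying $D_i$ to the coefficients of $F$.

Suppose there is a nonzero relation $F[q]=0$. Split it by weight as $F=F_W+F_{W-1}+\cdots$, with $F_W\neq0$. Choose $F$ with $W$ minimal, and then with the fewest monomials in $F_W$. Scale it so that one coefficient of $F_W$ is $1$. Note that $W>0$.

The polynomial $\mathcal D_iF+Wv_i'F$ is also a relation, of weight at most $W$. Its weight-$W$ part is $F_W^{D_i}$, which has fewer monomials than $F_W$. By minimality,
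$$\mathcal D_iF+Wv_i'F=0.$$
We examine the three highest weights in this identity.

*Weight $W$.* We have $F_W^{D_i}=0$. By Lemma A.1(a), the coefficients of $F_W$ are real numbers.

*Weight $W-1$.* We have
$$F_{W-1}^{D_i}+v_i'F_{W-1}=\tfrac12v_i''\,\ell_1F_W.$$
So the coefficient $h$ of any monomial in $F_{W-1}$ satisfies $D_ih+v_i'h=\kappa v_i''$, with $\kappa\in\mathbb R$ independent of $i$. If $\kappa\ne0$, then $-h/\kappa$ satisfies Lemma A.1(c), which is impossible. So $\kappa=0$, and then $h=0$ by Lemma A.1(b). Thus $\ell_1F_W=0$ and $F_{W-1}=0$.

*Weight $W-2$.* We now have
$$F_{W-2}^{D_i}+2v_i'F_{W-2}=\tfrac16v_i'''\,\ell_2F_W.$$
A nonzero coefficient of $\ell_2F_W$ would give a solution of (4) in $K$ in the same way. Thus $\ell_2F_W=0$.

The commutator formula gives $\ell_mF_W=0$ for all $m\ge1$. Let $Q_n$ be the highest variable in $F_W$. Then $\ell_{n+2}F_W=(n+3)!\,\partial F_W/\partial Q_n\neq0$, a contradiction. ∎

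### A.2 Extensions That Preserve Non-Integrability

Call a derivation $Z=\sum_{i\ne j}\alpha_iD_i+\beta\partial_y$ *transverse over $K$* if its coefficients lie in $K$ and $\beta\ne0$. Write $K\langle h\rangle$ for the field generated over $K$ by $h$ and all its partial derivatives.

**Lemma A.3.** *Suppose $K$ is not integrating, $Z$ is transverse over $K$, and $h\in\Omega$. If $E_0=K(h,Zh,Z^2h,\dots)$ has finite transcendence degree over $K$, then $K\langle h\rangle$ is not integrating.*

*Proof.* Let $E_{r+1}$ be generated by $E_r$ and the first partial derivatives of its elements. Then $\bigcup_rE_r=K\langle h\rangle$.

Each $[Z,\partial_k]$ is a $K$-linear combination of partial derivatives. By induction, every $E_r$ is therefore stable under $Z$. If $T$ is a transcendence basis of $E_r$ over $K$, differentiating minimal polynomials shows that $E_{r+1}$ is algebraic over $K(T,\partial_1T,\dots,\partial_dT)$. So every $E_r$ has finite transcendence degree.

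Suppose $q\in E_r$ solves (4). By (5) and induction, $Z^kq-\beta^kq^{(k)}$ is a $K$-linear combination of $1,q,\dots,q^{(k-1)}$. Hence every $q^{(k)}$ lies in $E_r$, which contradicts Lemma A.2. ∎

**Proposition A.4.** *If the node is not of Riccati type, then at every $o$ there is a non-integrating field $M$ with the following properties.*

1. *If $h\in\Omega$ and $Zh=0$ for some $Z$ transverse over $M$, then $h\in M$.*
2. *The smooth germs lying in $M$ are closed under (E1)–(E3). In particular, all explicit germs lie in $M$.*

*Proof.* The union of a chain of non-integrating fields is non-integrating. By Zorn's lemma there is a maximal one, $M$. Lemma A.3 and maximality give property 1.

Closure under (E1) is clear. For (E2), let $z$ lie in $M$. If its Taylor series is constant, so is that of $\psi(z)$. Otherwise $D_iz\neq0$ for some $i$, by Lemma A.1(a). The derivation $Z=(D_iz)\partial_y-z'D_i$ is then transverse and kills $\psi(z)$, so property 1 applies.

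For (E3), some $v_i$ is nonzero, since otherwise $q=0$ would solve (4). So both $\partial_y$ and $\partial_i=D_i-v_i\partial_y$ are transverse. The germ $h$ satisfies an equation as in (E3) for at least one of them, say $Z$. The field $M(h,\dots,Z^{n-1}h)$ is then stable under $Z$. Lemma A.3 and maximality give $h\in M$. ∎

## Appendix B. Proofs of Identifiability

### B.1 Local Obstructions

**Lemma B.1.** *Let $T_0,\dots,T_k$ be smooth near $o$, with nonzero, pairwise non-parallel differentials at $o$. Let $\mu_0,\dots,\mu_k$ be locally integrable functions of one variable. If $\sum_r\mu_r(T_r)$ agrees almost everywhere with a smooth function, then so does each $\mu_r$ near $T_r(o)$.*

*Proof.* By symmetry, consider $\mu_0$. Choose a vector in $\ker dT_0(o)$ on which no other $dT_r(o)$ vanishes. This gives local coordinates $(t,s)\in\mathbb R\times\mathbb R^{d-1}$ with $t=T_0$ and $\partial T_r/\partial s_1\neq0$ for $r\ge1$.

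Multiply the identity by a smooth bump function $\chi(s)$ with small support and integral one, and integrate in $s$. The term $r=0$ becomes $\mu_0(t)$. In each other term, replace the variable $s_1$ by $u=T_r$. That term becomes $\int\mu_r(u)k_r(t,u)\,du$, where $k_r$ is smooth and compactly supported in $u$. It is therefore smooth in $t$. ∎

**Lemma B.2.** *Let $T_0,\dots,T_k$ be smooth on a non-empty open set $O\subset\mathbb R^d$, with $\partial_{j_r}T_r>0$ for some indices $j_r$. Assume that:*

- *the velocities $-\partial_iT_0/\partial_{j_0}T_0$ are restrictions of analytic velocities on $\mathbb R^d$ that are not of Riccati type;*
- *for $r\ge1$, the velocities $-\partial_iT_r/\partial_{j_r}T_r$ are explicit, and $dT_0\wedge dT_r$ vanishes nowhere.*

*Then there are no locally integrable $\mu_r$ and real $n_r$, with $n_0=1$, such that*
$$\sum_{r=0}^k\big[\mu_r(T_r)+n_r\log\partial_{j_r}T_r\big]=0\quad\text{almost everywhere on }O.\tag{6}$$

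*Proof.* Suppose (6) holds. Shrink $O$ so that each $dT_r\wedge dT_s$ vanishes either everywhere or nowhere. After shrinking again, functions $T_r$ with parallel differentials are smooth invertible functions of one another. Combine their terms $\mu_r(T_r)$ into a single term. The term of $T_0$ remains alone.

By Lemma B.1, we may shrink once more and assume that all the combined terms are smooth and that (6) holds everywhere. Choose $o\in O$ at which all velocities with $r\ge1$ are explicit germs. Take $M$ from Proposition A.4, for the velocities of $T_0$ and with $y=x_{j_0}$.

Fix $r\ge1$. The vector fields $\partial_i-(\partial_iT_r/\partial_{j_r}T_r)\partial_{j_r}$ have coefficients in $M$, kill $T_r$, and span $\ker dT_r(o)$. This kernel differs from $\ker dT_0(o)$, so one of the fields does not kill $T_0$ at $o$. Every $D_i$ kills $T_0$, so that field is transverse. Hence $T_r$ lies in $M$.

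By closure under (E1) and (E2), the sum of the terms of (6) with $r\geq1$ lies in $M$. So $h=\mu_0(T_0)+\log T_0'$ lies in $M$. But $D_ih=-v_i'$, so $\eta=h'$ satisfies Lemma A.1(c). This contradicts the choice of $M$. ∎

**Proposition B.3.** *Let $v$ be analytic on $\mathbb R^2$ and not of Riccati type. Let $w$ be smooth and explicit on a non-empty open set $O$. Then no $\pi\in L^1_{\mathrm{loc}}(O)$ satisfies both*
$$\partial_y(\pi_x+v\pi_y+v_y)=0,\qquad\partial_x(\pi_y+w\pi_x+w_x)=0\tag{7}$$
*in the sense of distributions.*

*Proof.* Suppose $\pi$ does. Since $v$ is analytic and not identically zero, we may shrink $O$ so that $v$ vanishes nowhere. Choose smooth local solutions of $U_x+vU_y=0$ and $V_y+wV_x=0$, with $U_y>0$ and $V_x>0$.

In the coordinates $(x,u)=(x,U)$, the first equation of (7) reads $\partial_u\partial_x(\pi-\log U_y)=0$. The second is analogous. So locally
$$\pi=\alpha(x)+\lambda(U)+\log U_y=\beta(y)+\mu(V)+\log V_x,\tag{8}$$
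with $\alpha,\beta,\lambda,\mu$ locally integrable.

We have $dU\wedge dV=(vw-1)U_yV_x\,dx\wedge dy$. Also, $dU$ is parallel to neither $dx$ nor $dy$. If $vw\ne1$ somewhere, then (8) contradicts Lemma B.2 applied to $U,x,y,V$.

If $vw\equiv1$, we may take $V=\pm U$, so that $V_x=|v|U_y$. Then (8) becomes
$$\nu(U)+\alpha(x)-\beta(y)=\log|v|$$
for a locally integrable $\nu$. By Lemma B.1, the functions $\nu,\alpha,\beta$ may be taken smooth near some point. Take $M$ from Proposition A.4 at that point. The displayed identity shows that $\nu(U)$ lies in $M$. It is killed by $\partial_x+v\partial_y$, so its Taylor series is constant by Lemma A.1(a).

Differentiating in $y$ now gives $v'+v\beta'=0$ in $\Omega$. Hence $\rho=e^{\beta(y)}$, which lies in $M$, satisfies Lemma A.1(b). This is a contradiction. ∎

### B.2 Proof of Theorem 4.1

(i) Given models in both directions, formula (1) gives (8), and hence (7). Proposition B.3 excludes this when $w$ is explicit.

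(ii) Let $q$ be the solution of (3) given by Definition 3.2. On a dense open set, the germ of $v$ is explicit and the denominator of $q$ is nonzero. Fix a point $(x_0,y_0)$ of this set. The germ of $q$ there is explicit.

Write $S(h)=h'''/h'-\frac32(h''/h')^2$ for the Schwarzian derivative in $y$. Solve $S(g)=q|_{x=x_0}$ near $y_0$, with $g'>0$. Let $T$ be the local solution of $T_x+vT_y=0$ with $T(x_0,y)=g(y)$.

By the computation in Lemma A.1, $S(T)$ solves (3). Equation (3) is a linear ordinary differential equation along each causal curve, and $S(T)=q$ on the line $x=x_0$. Hence $S(T)=q$ near the point. This is a third-order equation in $y$ of the form (E3), so $T$ is explicit.

The noise map $U$ is locally a smooth function of $T$. So $U$ is explicit, and so is $p=p_X(x)p_\epsilon(U)U_y$.

Now take any backward model, with $p=p_Y(y)\tilde p(V)V_x$. Fixing $y$ shows that $\tilde p$ is smooth, and then $p_Y$ is smooth. Let $G$ be the distribution function of $\tilde p$, composed with $V$. Then $G_x=p/p_Y$, so $G$ is explicit by (E3). Therefore $w=-G_y/G_x$ is explicit.

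It remains to show existence. The conditional density $\rho=p_\epsilon(U)U_y$ is smooth, so
$$H(x)=\max_{k\le|x|,\ |y|\le|x|}|\partial_y^k\rho(x,y)|$$
is locally bounded. Choose a smooth positive density $p_X$ with $\int Hp_X<\infty$. By dominated convergence, $p_Y$ and $G(x,y)=P(X\le x\mid Y=y)$ are smooth. Let $\Phi$ be the standard normal distribution function. Then $\Phi^{-1}(G)$ is the noise map of a backward model. ∎

### B.3 Proof of Theorem 4.3

Mark the objects of the second model with tildes. Subtracting the two versions of (1) gives an identity of the form (6), with $T_0=U_j$. The differentials $dU_1,\dots,dU_d$ are linearly independent everywhere. By Lemma B.2, there is therefore no point at which $dU_j$ is non-parallel to every $d\tilde U_k$.

So the closed sets $\{dU_j\wedge d\tilde U_k=0\}$, $k=1,\dots,d$, cover $\mathbb R^d$. They are disjoint, because the $d\tilde U_k$ are linearly independent. By connectedness, one of them is all of $\mathbb R^d$. Since $\tilde U$ is a global coordinate system, $U_j=h(\tilde U_k)$ for that $k$ and some smooth $h$.

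Suppose $k\neq j$. Since $U_j$ depends on $x_j$, so does $\tilde U_k$. Thus $j$ is a parent of $k$ in the second model. It follows that $X_j$ is independent of $\tilde U_k(X)$, and hence of $\epsilon_j=U_j(X)$. But in the first model,
$$\mathbb E[\arctan X_j\mid\epsilon_j=t]=\mathbb E\arctan f_j(X_{\mathrm{pa}(j)},t)$$
is strictly increasing in $t$. This is a contradiction. So $k=j$, and the velocities of node $j$ agree.

Now suppose every non-root node satisfies the hypothesis. These nodes have the same parents in both models, and so the same conditional densities. Let $R$ be the set of roots of the first model. Cancelling the common factors gives
$$\prod_{r\in R}p(x_r)=\prod_{r\in R}p\big(x_r\mid x_{\widetilde{\mathrm{pa}}(r)}\big).$$
Take the last $r\in R$ in a causal order of the second model. The variable $x_r$ occurs in only one factor on each side. Both factors integrate to one in $x_r$, so they are equal. Cancel them and repeat. Each $r\in R$ thus has a conditional distribution that does not depend on the other variables. It is therefore a root of the second model too. ∎

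### B.4 Proof of Corollary 4.4

Drop the index $j$ and write $y=x_j$. The velocities of the node are $v_i=v(y,g(x))\,\partial_ig$. They are analytic and explicit. By Theorem 4.3, it suffices to show that the node is not of Riccati type.

Suppose a rational expression $q$ solves (4). Choose an index $i$ and a point at which both $\partial_ig$ and the denominator of $q$ are nonzero. Freeze all coordinates except $x_i$ and $y$, and use $t=g$ as a local coordinate in place of $x_i$. After division by $\partial_ig$, the $i$th equation of (4) becomes equation (3) for $v(y,t)$.

The restricted $q$ is rational in $y$, in $v$ and its derivatives, and in smooth functions of $t$. Its denominator is nonzero at the chosen point. It therefore lies in the field $M$ of Proposition A.4 for the bivariate velocity $v$, which exists by Theorem 4.2. This is a contradiction. ∎

### B.5 Proof of Theorem 5.1

Each part remains true when $\delta$ is decreased, so we treat them separately.

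(i) Suppose no $\delta$ works. By compactness there are $P_n$, $u_n\to v$ and $w_n\to w\in\mathcal W$, with convergence in $C^1(B)$, for which both losses tend to zero.

For $t\ge c$ we have $(\log t)^2\le(\log c)^2+t$. Since $\int p_n=1$, the functions $\pi_n=\log p_n$ are bounded in $L^2(B)$. Pass to a subsequence with weak limit $\pi$.

The forward residual $r_n=\partial_x\pi_n+u_n\partial_y\pi_n+\partial_yu_n-a_n(x)$ satisfies $c\|r_n\|^2_{L^2(B)}\le\mathbf L_{P_n}(u_n)\to0$. Let $\chi$ be a smooth test function supported in the interior of $B$. The term $a_n(x)$ integrates to zero against $\chi_y$, so
$$\int r_n\chi_y=-\int\pi_n\big[\chi_{xy}+(u_n\chi_y)_y\big]+\int(\partial_yu_n)\chi_y .$$
Taking limits gives the first equation of (7). The second follows in the same way. This contradicts Proposition B.3.

(ii) Let $g_1,g_2,\dots$ be dense in the unit ball of $C(B)$, and extend them by zero. We claim that for some $k$, with $\delta=1/k$,
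$$\max_{l\le k}\big|\mathbb E_Pg_l-\mathbb E_{\tilde P}g_l\big|\ge1/k\qquad\text{for all }P\in\mathcal P_\to,\ \tilde P\in\mathcal P_\leftarrow.\tag{9}$$

Otherwise choose a violating pair for each $k$, with densities $p_k,\tilde p_k$ and velocities $u_k,w_k$. Along a subsequence, $u_k\to v$ and $w_k\to w\in\mathcal W$ in $C^1(B)$. We may also assume that $p_k$ and $\tilde p_k$ converge weak-\* in $L^\infty(B)$. They have the same limit $p$, and $c\le p\le1/c$.

Near an interior point $(x_0,y_0)$, let $V_k$ solve $\partial_yV_k+w_k\partial_xV_k=0$ with $V_k(x,y_0)=x$. These functions converge in $C^1$ to the corresponding solution $V$ for $w$.

The backward noise is independent of $Y$ and is locally a function of $V_k$. So, on a fixed small rectangle in the coordinates $(y,t)=(y,V_k)$, the $k$th backward distribution has a product density $\beta_k(y)\mu_k(t)$. The product is uniformly bounded above and away from zero, and we can normalize the factors so that each of them is too. Pass to weak-\* limits $\beta$ and $\mu$. Testing against product functions shows that $\beta_k\mu_k\to\beta\mu$ weak-\*. Hence
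$$p=\beta(y)\mu(V)V_x$$
near the point, so $\log p$ satisfies the second equation of (7). The same argument for $p_k$ gives the first. This contradicts Proposition B.3 and proves (9).

The test computes the sample averages of $g_1,\dots,g_k$. It selects the class whose set of expectation vectors is closer in the maximum norm. By (9), it is correct whenever every average has error below $1/(2k)$. Hoeffding's inequality bounds its error probability by $2k\exp(-n/(8k^2))$. ∎

## Appendix C. Non-Integrability of Neural Velocities

We first treat the equation $dy/dx=x+y^3$. We then deform a network with general weights into it.

### C.1 An Abel Equation

**Lemma C.1.** *Let $s=x+y^3$ and $D=\partial_x+s\partial_y$. There is no nonzero $r\in\mathbb C(x,y)$ for which $Dr+6y^2r$ is constant.*

*Proof.* We first show that a nonzero polynomial $F$ dividing $DF$ is constant. Give $x$ weight $3$ and $y$ weight $1$. Then $s\partial_y$ raises weight by $2$, and $\partial_x$ lowers it by $3$. So
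$$DF=(\lambda_2y^2+\lambda_1y+\lambda_0)F$$
for constants $\lambda_0,\lambda_1,\lambda_2$.

Let $\zeta$ be a primitive fifth root of unity, and put $\tau(x,y)=(\zeta^3x,\zeta y)$. Then $D(F\circ\tau)=\zeta^3(DF)\circ\tau$. Replacing $F$ by $\prod_{k=0}^4F\circ\tau^k$, we may assume that $DF=\lambda y^2F$.

Let $F_W$ be the part of $F$ of highest weight. It satisfies $s\,\partial_yF_W=\lambda y^2F_W$. Hence, up to a constant factor, $F_W=x^as^b$ with integers $a,b\ge0$, and $\lambda=3b$. The terms of weight $W-3$ give
$$s\,\partial_yF_{W-5}+\partial_xF_W=3by^2F_{W-5}.$$
Equivalently,
$$\partial_y\!\left(\frac{F_{W-5}}{s^b}\right)=-\frac{ax^{a-1}}{s}-\frac{bx^a}{s^2}.$$
Fix $x\neq0$ and a root $y_0$ of $s$. The residues of $1/s$ and $1/s^2$ at $y_0$ are $1/(3y_0^2)$ and $2/(9xy_0^2)$. The derivative of a rational function has no residues, so $a+2b/3=0$. Thus $a=b=0$, and $F$ is constant.

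Now suppose $Dr+6y^2r$ is constant, and write $r=G/F$ in lowest terms. Clearing denominators shows that $F$ divides $G\,DF$, and so divides $DF$. Hence $r$ is a polynomial. Let $r_n(x)y^n$ be its leading term in $y$. The coefficient of $y^{n+2}$ in $Dr+6y^2r$ is $(n+6)r_n\neq0$, a contradiction. ∎

### C.2 Degeneration

**Lemma C.2.** *Let $v$ be analytic on $\mathbb R^2$, with Taylor coefficients $(a_\alpha)$ at the origin. Let*
$$\bar v=x+y^3+\sum_{k\ge1}\varepsilon^k\bar v_k(x,y)$$
*be a formal series in which each $\bar v_k$ is a real polynomial. Let $A_\alpha\in\mathbb R[[\varepsilon]]$ be its coefficients as a series in $(x,y)$. Suppose that $(a_\alpha)$ and $(A_\alpha)$ satisfy exactly the same polynomial relations over $\mathbb Q$. Then $v$ is not of Riccati type.*

*Proof.* The assignment $a_\alpha\mapsto A_\alpha$ embeds the countable field $\mathbb Q((a_\alpha)_\alpha)$ generated by the $a_\alpha$ into $\mathbb C((\varepsilon))$.

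Suppose (3) has a solution $G[v]/F[v]$, where $F,G$ are polynomials in $x$, $y$, $v$ and its derivatives. Let $E$ be the field generated by the $a_\alpha$ and the finitely many coefficients of $F$ and $G$. The field of complex Puiseux series is algebraically closed and has uncountable transcendence degree over $\mathbb Q$. So the embedding extends to $\iota:E\to\mathbb C((t))$, where $t=\varepsilon^{1/n}$ for some $n$.

Apply $\iota$ coefficientwise to $E[[x,y]]$. This map is injective, commutes with derivatives, and sends $v$ to $\bar v$. The images of $F[v]\neq0$ and $G[v]$ lie in the subring $\mathbb C[x,y]((t))$. Equation (3), with denominators cleared, is preserved. Their quotient is therefore a solution
$$\bar q=\sum_kq_kt^k\in\mathbb C(x,y)((t))$$
of (3) for $\bar v$.

If $\bar q$ has a negative power of $t$, its lowest coefficient is a nonzero solution of $Dr+6y^2r=0$. Otherwise $Dq_0+6y^2q_0=-6$. Both cases contradict Lemma C.1. ∎

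For example, take $\bar v=(x+y^3)/(1+\varepsilon y^2)$. Since $e$ is transcendental, Lemma C.2 proves the last row of Table 1.

### C.3 Proof of Theorem 4.2

With one first-layer unit, $v_\theta$ has the form $g(\alpha x+\beta y)$. It is of Riccati type by Table 1. From now on assume there are at least two first-layer units.

*Step 1: two biases.* We claim that $J=\sigma'\sigma'''/(\sigma'')^2$ is not constant on the non-empty open set where $\sigma'\sigma''\ne0$. The function $\tau=\sigma'$ is bounded, analytic and non-constant, and $(\tau/\tau')'=1-J$.

If $J$ were constant, we would have $\tau=(k_1t+k_0)\tau'$ on an interval, and so on $\mathbb R$. If $k_1=0$, then $\tau$ is an exponential. If $k_1\ne0$, Taylor expansion at $t_0=-k_0/k_1$ shows that $\tau$ is a multiple of a positive integer power of $t-t_0$. Both cases contradict boundedness.

Choose $b_1,b_2$ in that open set with $\kappa=(J(b_1)-J(b_2))/6\neq0$. Put $\beta_i=\sigma'(b_i)/\sigma''(b_i)$ and
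$$\sigma_i(t)=\frac{\sigma(b_i+\beta_it)-\sigma(b_i)}{\beta_i\sigma'(b_i)}=t+\frac{t^2}2+\frac{J(b_i)}6t^3+O(t^4).$$

*Step 2: a path of networks.* The quantity
$$s_1=\kappa^{-1}\big[\sigma_1(\varepsilon y+\kappa\varepsilon^3x)-\sigma_2(\varepsilon y)\big]=\varepsilon^3(x+y^3)+O(\varepsilon^4)$$
is an affine function of two first-layer units. In each later hidden layer, use one unit to form $s_{l+1}=\sigma_1(s_l)=s_l+O(\varepsilon^6)$. With $L$ hidden layers, output $\varepsilon^{-3}s_L$. Set all other parameters to zero, and call the resulting parameter vector $\theta_0(\varepsilon)$.

Given any $\theta$, define
$$\theta(\varepsilon)=\theta_0(\varepsilon)+\varepsilon^4\big(\theta-\theta_0(1)\big),\qquad\varepsilon>0.$$
Then $\theta(1)=\theta$. At fixed $(x,y)$, the added term changes each hidden unit by $O(\varepsilon^4)$. So $v_{\theta(\varepsilon)}=x+y^3+O(\varepsilon)$.

Along this path, the hidden parameters are polynomials in $\varepsilon$, and the input weights are divisible by $\varepsilon$. The output parameters are $\varepsilon^{-3}$ times polynomials. Hence
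$$v_{\theta(\varepsilon)}=\varepsilon^{-3}H(\varepsilon,\varepsilon x,\varepsilon y)$$
for an analytic function $H$. Its expansion in $\varepsilon$ thus has polynomial coefficients, and is a series $\bar v$ of the form required in Lemma C.2.

Let $a_\alpha(\theta)$ be the Taylor coefficients of $v_\theta$ at the origin. They are analytic functions of $\theta\in\mathbb R^m$. The last display also shows that each series $A_\alpha(\varepsilon)$ converges to $a_\alpha(\theta(\varepsilon))$ for small $\varepsilon>0$.

*Step 3: general weights.* Let $R$ range over the polynomials over $\mathbb Q$ in finitely many of the $a_\alpha$. There are countably many. Let $N$ be the union of the zero sets of those functions $\theta\mapsto R(a(\theta))$ that do not vanish identically. This set has the form stated in the theorem.

Fix $\theta\notin N$ and the path from Step 2. If $R(a(\theta))=0$, then $R(a(\cdot))$ vanishes identically, and so $R(A)=0$.

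If $R(a(\theta))\neq0$, then $\varepsilon\mapsto R(a(\theta(\varepsilon)))$ is analytic on $(0,\infty)$ and nonzero at $\varepsilon=1$. It cannot vanish on an interval, so $R(A)\neq0$.

Thus $(a_\alpha(\theta))$ and $(A_\alpha)$ satisfy the same relations over $\mathbb Q$. By Lemma C.2, $v_\theta$ is not of Riccati type. ∎
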